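# A SUPERMARTINGALE PROOF OF THE EINMAHL–RUYMGAART STRONG LAW FOR THE OSCILLATION MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short and complete proof is given of the strong law of Einmahl & Ruymgaart [4] for the oscillation modulus of the uniform empirical process on $[0,1]^d$, over rectangles with sides at most $(cn^{-1}\log n)^{1/d}$, for any fixed $c>0$ and $d\in\mathbb N$. One nonnegative supermartingale takes the place of the fluctuation inequality, the maximal inequality and the passage to a subsequence.

*AMS subject classifications:* Primary 60F15; Secondary 60G42, 62G30.
*Key words and phrases:* uniform empirical process, oscillation modulus, mixture of supermartingales.

## 1. INTRODUCTION AND NOTATION

Fix $d\in\mathbb N$ and consider a sequence $X_1,X_2,\ldots$ of independent points, each with the uniform law on $[0,1]^d$. For a Borel set $A\subset[0,1]^d$ of Lebesgue measure $|A|$ put

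$$(1.1)\qquad D_n(A)=\#\{1\le i\le n: X_i\in A\}-n|A|,\qquad n\ge 0.$$

By a rectangle we mean a set $R=(s_1,t_1]\times\ldots\times(s_d,t_d]\subset[0,1]^d$, possibly empty. The increment of the empirical process over $R$ equals $n^{-1/2}D_n(R)$. Thus, if $\mathcal R_h$ consists of the rectangles with all sides of length at most $h$, the oscillation modulus is

$$(1.2)\qquad \omega_n(h)=n^{-1/2}\sup_{R\in\mathcal R_h}|D_n(R)|.$$

Throughout, $c\in(0,\infty)$ is fixed and

$$(1.3)\qquad h_n=(c\,n^{-1}\log n)^{1/d}.$$

Constants implied by the symbol $O$ depend on $c$ and $d$ only. In an almost sure statement the bound is understood to hold from some random index on.

The almost sure behavior of $\omega_n(h_n)$ was found by Mason, Shorack & Wellner [8] for $d=1$, and by Einmahl & Ruymgaart [4, Theorem 2.1] for all $d$. The upper bound in [4] combines a multiparameter fluctuation inequality, stated there without proof, with the method of [8]. The lower bound is said there to depend on an estimate of Komlós, Major & Tusnády [7], and its derivation is left out. For later work on this modulus and on the related $k_n$-spacings see [2], [3] and [5]. A functional law at the same scale is due to Varron [14], whose proof uses a uniform large deviation principle, Poissonization and blocking.

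The most elementary approach known to us is the one used for scan statistics, that is, for the largest count in a translate of one window; see Penrose [12, Chapter 6] and McDiarmid & Müller [9, Theorem 1.8]. There one discretizes and applies Chernoff bounds. At a level just above the limit, the resulting bound on the probability is a small negative power of $n$, which is not summable. One therefore passes to a subsequence, controls the sample sizes in between, and finally lets the auxiliary parameters tend to their limits.

These steps disappear in the proof below. A single supermartingale handles all sample sizes, all rectangles of a countable dyadic family and both signs of $D_n$ at once, and no tail estimate for the binomial law is needed. The lower bound requires only one Poisson point probability. As no $\varepsilon$ is introduced, we obtain along the way an almost sure remainder $O(\log\log n)$ for $n^{1/2}\omega_n(h_n)$, an order familiar from Erdős–Rényi laws [1].

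The individual devices are not new. Mixtures of exponential supermartingales go back to Ville [15] and Robbins [13]. Closest to our use of them are the time-uniform confidence bands for distribution functions of Mineiro & Howard [10], who combine martingale bounds over dyadic grids, and of Hultberg, Zachariah & Ribeiro [6], who use one weighted sum over cells. Inner and outer approximation is the classical Glivenko–Cantelli argument. The conditioning in the lower bound is the usual one for balls in bins; see Mitzenmacher & Upfal [11, Section 5.4]. The point of this note is that a mixture over short dyadic rectangles, with one fixed exponent, already gives the exact constant.

Apart from Stirling's formula and the Borel–Cantelli lemma, the only result we quote is Ville's inequality [15]: a nonnegative supermartingale $(M_n)_{n\ge0}$ satisfies $P(\sup_n M_n>x)\le EM_0/x$ for all $x>0$. In particular it is almost surely bounded. We end this section with the standard consequence of this fact that will be needed.

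**THEOREM 1.1.** *Let $\theta>0$, and let $\mathcal G_1,\mathcal G_2,\ldots$ be nonrandom, nonempty, finite classes of Borel subsets of $[0,1]^d$. There is an almost surely finite random variable $K$ such that, for all $n,j\in\mathbb N$ and all $G\in\mathcal G_j$,*

$$(1.4)\qquad \theta\,|D_n(G)|\le (e^\theta-1-\theta)\,n|G|+\log(j^2\,\#\mathcal G_j)+K.$$

**PROOF.** Write $\varphi(x)=e^x-1-x$. The power series shows that $\varphi(-\theta)\le\varphi(\theta)$. Hence, for $x=\pm\theta$,

$$(1.5)\qquad Ee^{xD_1(G)}=e^{-x|G|}\bigl(1+|G|(e^x-1)\bigr)\le e^{\varphi(x)|G|}\le e^{\varphi(\theta)|G|}.$$

Since $D_n(G)$ has i.i.d. increments, both sequences $\exp(\pm\theta D_n(G)-\varphi(\theta)n|G|)$ are supermartingales for the filtration generated by the $X_i$. By monotone convergence so is

$$(1.6)\qquad M_n=\sum_{j\ge1}\ \sum_{G\in\mathcal G_j}\frac{e^{\theta D_n(G)}+e^{-\theta D_n(G)}}{j^2\,\#\mathcal G_j}\;e^{-\varphi(\theta)n|G|},$$

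where $M_0=2\sum_j j^{-2}<\infty$. Therefore $K=\log\sup_n M_n$ is almost surely finite. Each term in (1.6) is at most $e^K$, and taking logarithms gives (1.4). Q.E.D.

## 2. THE STRONG LAW

We begin by replacing $\mathcal R_{h_n}$ with a finite class. From now on $\mathcal G_j$ consists of the empty set and the rectangles with vertices in $2^{-j}\mathbb Z^d$ and sides of length at most $j^22^{-j}$. A nonempty member is determined by its lower vertex and its side lengths, so $\#\mathcal G_j\le 1+(j^22^j)^d$.

For large $n$ let $j=j(n)$ be the integer for which $\delta=2^{-j}$ satisfies

$$(2.1)\qquad \delta\le h_n/\log n<2\delta.$$

By (1.3) we have $jd\log 2=\log n+O(\log\log n)$. So $j$ is of exact order $\log n$, and

$$(2.2)\qquad \log(j^2\,\#\mathcal G_j)\le \log n+O(\log\log n).$$

**LEMMA 2.1.** *Let $h_n$ and $j=j(n)$ be given by* (1.3) *and* (2.1). *If $n$ is large enough, then for every $R\in\mathcal R_{h_n}$ there are $R^-,R^+\in\mathcal G_j$ with*

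$$(2.3)\qquad R^-\subset R\subset R^+,\qquad n\,(|R^+|-|R^-|)\le 3dc.$$

**PROOF.** We may assume that $R$ is nonempty. Round the endpoints of each side of $R$ to multiples of $\delta$, outwards to obtain $R^+$ and inwards to obtain $R^-$. A side whose endpoints meet or cross becomes empty. For large $n$ all the new sides have length at most

$$h_n+2\delta\le(2\log n+2)\delta\le j^2\delta,$$

so $R^\pm\in\mathcal G_j$. Corresponding sides of $R^+$ and $R^-$ differ in length by at most $2\delta$. Changing one side at a time and using (2.1), we find

$$n\,(|R^+|-|R^-|)\le 2dn\delta\,(h_n+2\delta)^{d-1}\le 2dc\,(1+2/\log n)^{d-1},$$

which is at most $3dc$ for large $n$. Q.E.D.

The function $H(x)=x\log x-x+1$ has derivative $\log x$ and increases from $0$ to $\infty$ on $[1,\infty)$. Hence there is exactly one number $\beta$, denoted by $\beta_c^+$ in [4] and [8], such that

$$(2.4)\qquad cH(\beta)=1,\qquad \beta>1.$$

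**THEOREM 2.1.** *Let $d\in\mathbb N$ and $c\in(0,\infty)$, and let $h_n$ and $\beta$ be given by* (1.3) *and* (2.4). *Then*

$$(2.5)\qquad n^{1/2}\omega_n(h_n)=c(\beta-1)\log n+O(\log\log n),\quad\text{a.s.}$$

*In particular,*

$$(2.6)\qquad \lim_{n\to\infty}\frac{\omega_n(h_n)}{(2h_n^d\log(1/h_n^d))^{1/2}}=(c/2)^{1/2}(\beta-1),\quad\text{a.s.}$$

**PROOF.** Since $(2nh_n^d\log(1/h_n^d))^{1/2}\sim(2c)^{1/2}\log n$, it suffices to prove (2.5). Put $\theta=\log\beta$ and $\mu=nh_n^d=c\log n$, and let $n$ be large.

*Upper bound.* For $R\in\mathcal R_{h_n}$ it follows from (2.3) that

$$(2.7)\qquad D_n(R^-)-3dc\le D_n(R)\le D_n(R^+)+3dc,\qquad n|R^\pm|\le\mu+3dc.$$

Apply (1.4) to $R^-$ and $R^+$, use (2.2), and take the supremum over $R$. This gives

$$(2.8)\qquad \theta\,n^{1/2}\omega_n(h_n)\le\bigl\{c(\beta-1-\theta)+1\bigr\}\log n+O(\log\log n)+K.$$

By (2.4) we have $1=c(\beta\theta-\beta+1)$, so the expression in braces equals $\theta c(\beta-1)$. Division by $\theta$ yields the upper bound in (2.5).

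*Lower bound.* Choose $m=\lfloor 1/h_n\rfloor^d\sim n/\mu$ disjoint cubes of side $h_n$ in $\mathcal R_{h_n}$, and put

$$(2.9)\qquad k=\lfloor\beta\mu-3\theta^{-1}\log\log n\rfloor.$$

Let $E_n$ be the event that none of these cubes contains exactly $k$ of the points $X_1,\ldots,X_n$. Outside $E_n$ some cube $R$ has $D_n(R)=k-\mu$, so that

$$n^{1/2}\omega_n(h_n)\ge k-\mu=c(\beta-1)\log n+O(\log\log n).$$

By the Borel–Cantelli lemma it remains to show that $\sum_n P(E_n)<\infty$.

The counts in the $m$ cubes and in the rest of $[0,1]^d$ form a multinomial vector. Its law is that of independent Poisson variables with means $\mu,\ldots,\mu,\,n-m\mu$, conditioned to have sum $n$. Writing $p(k,\mu)=e^{-\mu}\mu^k/k!$, we therefore have

$$(2.10)\qquad P(E_n)\le\frac{(1-p(k,\mu))^m}{p(n,n)}\le\frac{e^{-m\,p(k,\mu)}}{p(n,n)}.$$

Stirling's formula gives $p(n,n)\sim(2\pi n)^{-1/2}$ and $p(k,\mu)\sim(2\pi k)^{-1/2}e^{-\mu H(k/\mu)}$. As $k/\mu\to\beta$ and $H'(\beta)=\theta$, the mean value theorem shows that

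$$(2.11)\qquad \mu H(k/\mu)=\mu H(\beta)-(\theta+o(1))(\beta\mu-k)=\log n-(3+o(1))\log\log n.$$

Both $k$ and $n/m$ are of exact order $\log n$, so $m\,p(k,\mu)=(\log n)^{3/2+o(1)}$. Now (2.10) yields $P(E_n)=O(n^{-2})$, which is summable. Q.E.D.
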